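# When Collaborative Grasping by Aerial Manipulators Converges: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong and Kim stated that aerial manipulators (AMs) grasping a single mass under their decentralized impedance controller converge to a fixed configuration. This paper derives the convergence from one elementary estimate for a damped oscillator, applied three times. We consider motions that exist for all time, with fixed end-effector set points, bounded feed-forward force, and task inertia bounded above and below. For any number of AMs and any positive definite gains, all tracking errors decay exponentially under two conditions. The attitude energy must fall below that of a half-turn, and the changing inertia must eventually supply at most half of the power that the dampers dissipate. The original argument uses both conditions tacitly. For nonsingular hovering with contact along the task coordinates, they are necessary and sufficient for coming to rest with zero errors, and they hold for small initial errors. An explicit periodic motion shows that the unrestricted statement is false.

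## I. Introduction

A multi-rotor with a robotic arm can lift little, so it is natural to let several such vehicles share a load. Jeong and Kim [1] designed a controller for this task in which no AM needs the states of the others. It combines the inertially decoupled dynamics of [2] with the geometric tracking control of [3] and an impedance law at the end-effector. Their main result [1, Theorem 3] states that two AMs grasping a single mass converge to some configuration.

The proof in [1] has several layers. A joint Lyapunov function for position and attitude is imported from [3]. Its construction restricts the initial errors and couples the gains through a matrix inequality; see [4, Proposition 3]. This function is enlarged to a storage function for one AM, the storage functions are added, and a Barbalat argument shows that the end-effector velocities vanish. More AMs are then attached one at a time. A related passivity argument for a single AM, with another controller, appears in [5].

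Two steps of that proof need attention. First, square-integrable velocities that tend to zero do not by themselves give convergent positions. Second, the kinetic energy is differentiated as if the task inertia were constant, although it depends on the configuration. The second issue affects the statement itself: *with no restriction on the motion, the theorem is false* (Section IV).

This paper proves the theorem, under the standing assumptions of [1], with its two tacit hypotheses made explicit: a bound on the attitude energy and a bound on the rate of change of the inertia. The whole proof consists of Lemma 1 and three substitutions into it (Theorem 1). It needs no joint Lyapunov function, gain inequality, passivity theorem, or Barbalat lemma. It also treats any number of AMs at once, identifies the limit, and gives exponential decay. For nonsingular hovering with contact along the task coordinates, Theorem 2 shows that the two hypotheses exclude no motion that comes to rest with zero errors.

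The tools are classical. Lemma 1 adds a small cross term to the energy, as in Koditschek [6] and in the attitude analysis of [3], [4]. Treating the attitude error as a decaying disturbance of the position loop is the usual cascade argument; Lopez [7] recently used it with a different attitude controller. Kronander and Billard [8] stressed that the standard energy argument can fail when impedance parameters vary. The contribution here is the reduction of the whole grasping problem to one estimate, together with the analysis of its hypotheses.

Section II recalls the model. Section III contains the proof and its consequences, Section IV gives the counterexample, and Section V concludes.

## II. System Modeling

### A. Decoupled dynamics of one AM

An AM has total mass $m$, center of mass (CoM) $r_c$, base orientation $R_b\in SO(3)$, body angular velocity $w_b$, and joint vector $q\in\mathbb R^n$. Its thrust axis is $b=R_be_3$. Following [1], [2], we use the velocity $\xi=(\dot r_c,w_b,\rho)$, where $\rho=\dot q+A(q)w_b$ for a smooth matrix $A$. The dynamics are

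$$
\Lambda_\xi\dot\xi+\Gamma_\xi\xi+(mge_3,0,0)=(u_1b,u_2,u_3)+F_\xi. \tag{1}
$$

Here $\Lambda_\xi=\operatorname{diag}(mI,\Lambda_w,\Lambda_\rho)>0$, and the first three rows of $\Gamma_\xi$ vanish. The first block of the contact force $F_\xi$ is denoted by $F_{r_c}$.

The task variable $y\in\mathbb R^n$ consists of position and orientation coordinates of the end-effector. Thus $\dot y=J\xi$, where $J=[J_1\;J_2\;J_3]$ depends smoothly on $(R_b,q)$. A configuration is *nonsingular* if $J_3$ is invertible. The task inertia and task force are

$$
\Lambda_y=(J\Lambda_\xi^{-1}J^T)^{-1},\qquad F_y=\Lambda_yJ\Lambda_\xi^{-1}F_\xi .
$$

### B. The grasped object

We use the interconnection of [1], written for $N$ AMs. The object has constant inertia $M>0$, and every AM receives the same task force:

$$
F_y=M\ddot y_o,\qquad \dot y_o=-\sum_{i=1}^N\dot y_i. \tag{2}
$$

The index $i$ is dropped when a formula concerns one AM.

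## III. Control Framework

### A. Control design

We recall the controller of [1]. All gains are constant, symmetric, and positive definite, and they may differ between AMs.

*1) CoM control:* With $\tilde r=r_c-r_{c,d}$, the thrust is $u_1=b^Tf_d$, where

$$
f_d=(m\ddot r_{c,d}+mge_3-F_{r_c})-K_t\tilde r-D_t\dot{\tilde r}. \tag{3}
$$

Substitution into the first row of (1) gives

$$
m\ddot{\tilde r}+D_t\dot{\tilde r}+K_t\tilde r=-(I-bb^T)f_d. \tag{4}
$$

*2) Orientation control:* Given a heading $b_{1d}$, put $b_{3d}=f_d/\|f_d\|$, let $b_{2d}$ be the unit vector along $b_{3d}\times b_{1d}$, and set $R_d=[b_{2d}\times b_{3d}\;\;b_{2d}\;\;b_{3d}]$. With $\hat a z=a\times z$, the errors are defined by

$$
Q=R_d^TR_b,\qquad \hat e_R=\tfrac12(Q-Q^T),\qquad \dot Q=Q\hat e_w .
$$

The input $u_2$ cancels the second row of (1) and imposes

$$
\Lambda_d\dot e_w+k_we_w+k_Re_R=0, \tag{5}
$$

where $\Lambda_d$ is a matrix gain and $k_w,k_R$ are scalar gains.

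Let $\Psi=\frac12\operatorname{tr}(I-Q)$. If $Q$ has rotation angle $\phi$, then $\Psi=1-\cos\phi$, $\|e_R\|=|\sin\phi|$, and $\|Q-I\|=2|\sin(\phi/2)|$ in the operator norm. These formulas and $\dot Q=Q\hat e_w$ give

$$
\|e_R\|^2=\Psi(2-\Psi),\quad \|Q-I\|^2=2\Psi,\quad \dot\Psi=e_R^Te_w,\quad \|\dot e_R\|\le\|e_w\|. \tag{6}
$$

*3) Impedance control:* With $\tilde y=y-y_d$, the input $u_3$ is the one, unique at nonsingular configurations, that imposes

$$
\Lambda_y\ddot{\tilde y}+D_y\dot{\tilde y}+K_y\tilde y=F_y. \tag{7}
$$

At such configurations $(\ddot r_c,\dot w_b,\ddot y)$ determines $\dot\xi$. Hence (4), (5), and (7) are equivalent to the controlled dynamics.

### B. Controller analysis

We call a motion *regular* if it is smooth on $[0,\infty)$, the control law is defined along it, and for each AM:

- $y_d$ is constant;
- $\|m\ddot r_{c,d}+mge_3-F_{r_c}\|\le B$ for some constant $B$;
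- $\Lambda_y$ and $\Lambda_y^{-1}$ are bounded.

These are the standing assumptions of [1], where the last one is used to bound the storage function above and below.

Let $x=(\tilde y_1,\dots,\tilde y_N)$, $D=\operatorname{diag}(D_{y,i})$, and $K=\operatorname{diag}(K_{y,i})$. Eliminating $F_y$ from (2) and (7) turns the whole team into a single unforced oscillator:

$$
H\ddot x+D\dot x+Kx=0,\qquad H=\operatorname{diag}(\Lambda_{y,i})+\mathbf 1\mathbf 1^T\otimes M. \tag{8}
$$

The second term of $H$ is constant and positive semidefinite, so $H$ and $H^{-1}$ are bounded. The two hypotheses are as follows.

**(C1)** For each AM, $E_R=\frac12e_w^T\Lambda_de_w+k_R\Psi$ is less than $2k_R$ at some time.

**(C2)** $\dot x^T\dot H\dot x\le\dot x^TD\dot x$ for all sufficiently large $t$.

The argument of [1] relies on both. It takes $(\Psi,e_w)\to0$ from [3], which implies (C1). It also treats $\dot x^T\dot H\dot x$ as zero, which implies (C2).

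Equations (4), (5), and (8) share one form, which the next lemma covers.

**Lemma 1 (Damped oscillator).** *Let $D_0>0$ be a constant matrix and let $L\ge1$. Suppose that vectors $v,p$, a scalar $U$, and a symmetric matrix $G$ are $C^1$ on $[t_0,\infty)$ and satisfy*

$$
G\dot v+D_0v+p=d,\qquad \dot U=p^Tv,\qquad v^T\dot Gv\le v^TD_0v,
$$

$$
L^{-1}I\le G\le LI,\qquad L^{-1}\|p\|^2\le U\le L\|p\|^2,\qquad \|\dot p\|\le L\|v\|.
$$

*If $\|d\|\le\delta(t)(1+\|v\|+\|p\|)$ with $\delta$ decaying exponentially, then $v$ and $p$ decay exponentially.*

*Proof:* Let $E=\frac12v^TGv+U$. The hypotheses give

$$
\dot E\le-\tfrac12v^TD_0v+v^Td,
$$

$$
\tfrac{d}{dt}(p^Tv)=\dot p^Tv-p^TG^{-1}(p+D_0v-d)\le c\|v\|^2-\tfrac12p^TG^{-1}p+p^TG^{-1}d,
$$

where Young's inequality allows $c=L+\frac12L\|D_0\|^2$. Choose $\varepsilon>0$ so small that $\varepsilon cI\le D_0/4$ and that $V=E+\varepsilon p^Tv$ lies between two positive multiples of $\|v\|^2+\|p\|^2$. Adding $\varepsilon$ times the second inequality to the first yields

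$$
\dot V\le-2\alpha V+\beta\delta\,(1+V), \tag{9}
$$

with $\alpha,\beta>0$ depending only on $L$ and $D_0$. Once $\beta\delta\le\alpha$, we have $\dot V\le-\alpha V+\beta\delta$. Hence $V$ decays exponentially. ∎

**Theorem 1 (Convergence under collaborative grasping).** *Let $N$ AMs with arbitrary positive definite gains grasp the object (2). Along every regular motion satisfying (C1) and (C2), the errors $\tilde y,\dot y,\ \Psi,e_w,\ \tilde r,\dot{\tilde r}$ of every AM decay exponentially. In particular, $y_i\to y_{d,i}$.*

*Proof:* We apply Lemma 1 three times.

*End-effectors.* In (8), take $G=H$, $v=\dot x$, $p=Kx$, $U=\frac12x^TKx$, and $d=0$. Condition (C2) is the required bound on $\dot G$. Thus $x$ and $\dot x$ decay exponentially.

*Orientation.* In (5), take $G=\Lambda_d$, $v=e_w$, $p=k_Re_R$, $U=k_R\Psi$, and $d=0$. Since $\dot E_R=-k_w\|e_w\|^2$, condition (C1) keeps $2-\Psi$ bounded away from zero from some time on. Then (6) supplies the hypotheses on $U$ and $\dot p$. Thus $e_w$ and $\Psi$ decay exponentially.

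*CoM.* In (4), take $G=mI$, $v=\dot{\tilde r}$, $p=K_t\tilde r$, and $U=\frac12\tilde r^TK_t\tilde r$. The projection $I-bb^T$ annihilates $b$, and $\|b_{3d}-b\|\le\|Q-I\|$. Therefore, by (3) and (6),

$$
\|d\|\le\|b_{3d}-b\|\,\|f_d\|\le\sqrt{2\Psi}\,\bigl(B+\|p\|+\|D_t\|\|v\|\bigr).
$$

So $\delta$ can be a constant multiple of $\sqrt\Psi$, which decays exponentially by the previous step. Thus $\tilde r$ and $\dot{\tilde r}$ decay exponentially. ∎

For $N=2$, this gives the convergence of the base errors and end-effector positions asserted in [1]. Nothing below is needed for that conclusion.

### C. Controller discussion

*1) Hovering and necessity of the hypotheses:* A vehicle cannot settle if its reference keeps moving. We call a regular motion *hovering* if, for each AM:

- $r_{c,d}$ and $b_{1d}$ are constant, with $b_{1d}\times e_3\ne0$;
- $(R_b,q)$ stays in a prescribed compact set of nonsingular configurations;
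- contact acts along the task coordinates, that is, $F_\xi=J^TF_y$.

The last requirement is automatic when $y$ parametrizes the full end-effector pose. It excludes contact forces that (2) does not describe. Let $\eta$ be the sum over all AMs of $\|\tilde y\|+\|\dot y\|+\sqrt\Psi+\|e_w\|+\|\tilde r\|+\|\dot{\tilde r}\|$.

**Theorem 2 (Coming to rest).** *For hovering motions and arbitrary positive definite gains, the following hold.*

*(a) Under (C1) and (C2), each $\xi$ tends to zero and each configuration $(r_c,R_b,q)$ converges, both exponentially.*

*(b) Conversely, if $\xi$, $\Psi$, and $e_w$ tend to zero for each AM, then (C1) and (C2) hold.*

*(c) Conditions (C1) and (C2) hold whenever $\eta(0)$ is below a positive threshold that depends only on the model, gains, references, and compact sets.*

*Proof:* Put $\nu=\sum_i\|\xi_i\|$. By compactness, $\dot J$ and $\dot H$ are $O(\nu)$. This proves (b), since $E_R\to0$ and $\dot H\to0$.

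We next show that $\nu=O(\eta)$ when $\eta$ is small. Equation (8) and its derivative give $\ddot x=O(\eta)$ and $\dddot x=O(\eta+\eta\nu)$. By (2), the same two bounds hold for $F_{r_c}=J_1^TF_y$ and its derivative, respectively. Then (3) and (4) give

$$
f_d=mge_3+O(\eta),\qquad \ddot{\tilde r}=O(\eta),\qquad \dot f_d=O(\eta+\eta\nu).
$$

Near $mge_3$, the rotation $R_d$ is a smooth function of $f_d$, so $w_b=e_w+O(\|\dot f_d\|)$. Finally, $\dot r_c=\dot{\tilde r}$ and $\rho=J_3^{-1}(\dot y-J_1\dot r_c-J_2w_b)$. Hence $\nu\le C\eta(1+\nu)$ for a constant $C$, and there is $\eta_0\in(0,1]$ such that

$$
\eta\le\eta_0\quad\Longrightarrow\quad \nu\le2C\eta\ \text{ and }\ \dot H\le D. \tag{10}
$$

Under (C1) and (C2), Theorem 1 and (10) make $\nu$ decay exponentially. Integrating the velocities proves (a).

For (c), consider any interval $[0,T]$ on which $\eta\le\eta_0$. There $\dot H\le D$, $\Psi\le1$, and $F_{r_c}=O(\eta_0)$. So (9) holds in all three steps of Theorem 1, with constants independent of $T$ and of the motion. In the first two steps $V$ is nonincreasing, so those errors are $O(\eta(0))$. In the third step $\delta=O(\eta(0))$, so for small $\eta(0)$,

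$$
V\le\max\{V(0),\ \beta\sup\delta/\alpha\}=O(\eta(0)).
$$

Thus $\eta=O(\sqrt{\eta(0)})$ on $[0,T]$. If $\eta(0)$ is small enough, $\eta$ never reaches $\eta_0$, and (10) gives (C2). Condition (C1) holds at $t=0$. ∎

*2) Large errors:* Enough damping can replace (C2), however fast the inertia varies.

**Theorem 3 (Convergence with sufficient damping).** *Theorem 1 holds without (C2) if, for a constant $\theta<1$ and every $i$, the motion satisfies $\Lambda_{y,i}+NM\le\theta D_{y,i}K_{y,i}^{-1}D_{y,i}$.*

*Proof:* Only the end-effector step changes. Let $P=D^{-1}KD^{-1}$. Since $\mathbf 1\mathbf 1^T\le NI$, the hypothesis gives $H^{-1}\ge P/\theta$. Put $p=Kx$ and $s=D\dot x+p$, a sliding variable in the sense of [9]. By (8),

$$
D^{-1}\dot p=P(s-p),\qquad D^{-1}\dot s=-H^{-1}s+P(s-p).
$$

Hence $W=\frac12(s^TD^{-1}s+p^TD^{-1}p)$ satisfies

$$
\dot W=-s^T(H^{-1}-P)s-p^TPp\le-(\theta^{-1}-1)s^TPs-p^TPp .
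$$

So $W$, and with it $(x,\dot x)$, decays exponentially. ∎

## IV. Counterexample Without (C2)

We construct a periodic hovering motion of two AMs that satisfies (C1).

Each AM has a base of unit mass and any positive definite rotational inertia. It carries two massless links of lengths $2$ and $1$, with unit point masses at the elbow and the tip. Both joint axes are parallel to the thrust axis, and the first joint is at the CoM of the base. Let $y\in\mathbb R^2$ be the horizontal position of the tip, and let $y_d$ be the horizontal part of the constant reference $r_{c,d}$. Choose $b_{1d}=e_1$, $D_y=I$, and $K_y=6I$.

Keep $r_c=r_{c,d}$, $R_b=I$, and $F_\xi=0$. Then (4) and (5) hold with zero errors. If $a_1,a_2$ are the unit vectors along the links, the CoM is displaced from the base by $(4a_1+a_2)/3$. Therefore

$$
\tilde y=\tfrac23(a_1+a_2).
$$

Configurations with $a_1\perp a_2$ are nonsingular.[^1]

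To compute the task inertia there, recall that $\frac12\dot y^T\Lambda_y\dot y$ is the least kinetic energy compatible with the tip velocity $\dot y$. The elbow must share the component $a_2^T\dot y$. It can do so with no other velocity component and with the base at rest, because $a_2\perp a_1$. Hence

$$
\Lambda_y=I+a_2a_2^T.
$$

Now let $a_1=(\cos2t,\sin2t)$ and $a_2=(-\sin2t,\cos2t)$. Then

$$
\tfrac32\bigl(\Lambda_y\ddot{\tilde y}+D_y\dot{\tilde y}+K_y\tilde y\bigr)=-4(a_1+2a_2)+2(a_2-a_1)+6(a_1+a_2)=0,
$$

so (7) holds with $F_y=0$. Let the second AM perform the same motion with $a_1,a_2$ replaced by $-a_1,-a_2$. Then $\dot y_1+\dot y_2=0$, and (2) holds for every $M$.

This is an exact solution of the closed-loop model of [1], and both end-effectors circle forever. Along it, $\frac12\dot x^T\dot H\dot x=\dot x^TD\dot x>0$: the term omitted in [1] replaces all the energy that the dampers remove. The cause is that (7) keeps the varying inertia but lacks the Coriolis term of the classical impedance law [10], which would cancel this power.

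[^1]: The set point itself corresponds to a folded arm, which the motion never approaches. The theorem in [1] places no condition on the location of the set point.

## V. Conclusion

The closed loop of [1] consists of three damped oscillators, and only the CoM oscillator is forced. One estimate therefore gives exponential decay of all errors along regular motions satisfying (C1) and (C2), for any number of AMs (Theorem 1). For hovering motions, these conditions characterize coming to rest with zero errors and hold for small initial errors (Theorem 2). Sufficient damping can replace (C2) (Theorem 3), but the condition cannot simply be dropped (Section IV). As in [1], existence of the motion and avoidance of singularities are assumed.
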